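# The Oracle Complexity of Variational Bayes Portfolio Construction with Bounded Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayes (VB) portfolio construction minimizes a convex objective, each evaluation of which solves a mean-field problem. Nguyen, Ridgway and Vernade (2024) state an $O(1/k)$ rate after $k$ evaluations and propose to accelerate it. We show that, over general models with many assets, no black-box method can do so. Let $\gamma$ bound the Kullback-Leibler gap of the mean-field approximation, and let $\kappa\le1$ bound the risk aversion times the size of the returns. On the Euclidean ball, with $d\ge32k$ assets and $\gamma\ge1$, the optimal worst-case error has exact order $\kappa\min\{k^{-1/2},e^{\gamma/2}/k\}$. On the simplex, given the predictive second moments, the same holds up to a factor $\sqrt{\log d}$. A lower bound of order $1/k$ persists for every fixed $\gamma>0$, although the exact Bayes risk can be minimized at rate $1/k^2$. The lower bound uses posteriors whose mean-field optimizers are the extremal families of an Erdős–Ko–Rado inequality. The upper bound is attained by cutting planes, whereas gradient descent with a constant step need not converge.

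## 1 Introduction

An investor with exponential utility and a Bayesian model of returns minimizes the log-Laplace transform of the predictive loss. This function is smooth and convex, but it is rarely available in closed form. Nguyen et al. (2024) write it as a supremum over probability measures and restrict the supremum to product measures, as in loss-calibrated and risk-sensitive VB (Lacoste-Julien et al., 2011; Jaiswal et al., 2019). Their algorithm alternates a mean-field computation with a gradient step on the portfolio. Their Proposition 2 states that the relaxed objective is convex and smooth, and deduces an $O(1/k)$ rate. Their conclusion suggests Nesterov's acceleration and mirror methods as ways to improve it.

The objective is indeed convex. The smoothness argument, which does not use the model, relies on the duality between strong convexity and smoothness. That duality requires a convex family of measures, and product measures do not form one. Mean-field optimizers are unique and stable for strongly log-concave targets (Lacker et al., 2022; Sheng et al., 2025). In general several optimizers can tie, as is familiar from spin systems, and the objective then has a kink. Convexity and a Lipschitz bound alone give only the rate $1/\sqrt k$.

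We show that the optimal rate is governed by the *variational gap*, the Kullback-Leibler (KL) divergence left by the mean-field approximation. Define
$$
r_k(\gamma)=\min\Big\{\frac1{\sqrt k},\ \frac{e^{\gamma/2}}k\Big\}.
$$
For portfolios in the unit ball, risk-scaled returns of norm at most $\kappa\le1$, and $d\ge32k$ assets, the results are as follows.

| Objective | Optimal worst-case error after $k$ calls, up to constants |
|---|---|
| Exact Bayes risk | at most $\kappa^2/k^2$ (classical) |
| Mean-field, gap at most $\gamma\in(0,1)$ | between $\gamma^2\kappa/k$ and $\kappa/k$ |
| Mean-field, gap at most $\gamma$, with $\gamma\ge1$ | exactly $\kappa\,r_k(\gamma)$ |

**Contributions.** Our main result is the lower bound (**Section 3**). It holds on the ball and on the simplex. It covers randomized methods that know the predictive distribution and receive the whole variational distribution at each call. We then show that gradient descent can fail, but that a bounded gap confines all subgradients to one ellipsoid (**Section 4**). This gives an upper bound that matches on the ball for $\gamma\ge1$, and up to $\sqrt{\log d}$ on the simplex (**Section 5**). Thus, for bounded returns and a fixed positive gap, the rate $1/k$ is attainable by a different algorithm and cannot be improved. Appendix A discusses earlier work.

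**Notations.** We write $[m]=\{1,\dots,m\}$, $\Delta_d$ for the simplex, and $\preceq$ for the positive semidefinite order. The measure $\mu_p$ is the law of a random subset of $[m]$ that contains each element independently with probability $p$. Two families of sets are *cross-intersecting* if every member of one meets every member of the other.

## 2 Problem Setting

Let $Y_{n+1}\in\mathbb R^d$ be the next return, $\lambda>0$ the risk aversion, and $X=-\lambda Y_{n+1}$. Let $\pi_n$ be the joint posterior of $(X,\theta)$, where $\theta$ lies in a product $\Theta_1\times\dots\times\Theta_K$ of Polish spaces. The predictive law of $X$ is denoted by $P$. The mean-field family $\mathcal F$ consists of the laws under which $X,\theta_1,\dots,\theta_K$ are independent.

For $\delta$ in a compact convex set $\mathcal D$, put
$$
L(\delta,\rho)=\delta^\top\mathbb E_\rho[X]-\mathrm{KL}(\rho,\pi_n).
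$$
The Bayes risk and the variational objective are
$$
\mathcal R(\delta)=\log\mathbb E_P\big[e^{\delta^\top X}\big]=\sup_\rho L(\delta,\rho),\qquad
\mathcal R_{\mathcal F}(\delta)=\sup_{\rho\in\mathcal F}L(\delta,\rho).
$$
The second expression for $\mathcal R$ is the Donsker–Varadhan formula. The variational decision $\delta_{\rm VB}$ is a minimizer of $\mathcal R_{\mathcal F}$ on $\mathcal D$.

Let $\tilde\pi_\delta\propto e^{\delta^\top X}\pi_n$. The gap at $\delta$ is
$$
\Gamma(\delta)=\mathcal R(\delta)-\mathcal R_{\mathcal F}(\delta)=\inf_{\rho\in\mathcal F}\mathrm{KL}(\rho,\tilde\pi_\delta).
$$
A posterior *has gap at most $\gamma$* if $\Gamma\le\gamma$ on $\mathcal D$.

**Decision sets.** Throughout, $X$ is bounded and $|\delta^\top X|\le\kappa$ for all $\delta\in\mathcal D$. We consider two cases in particular.

- **Ball:** $\mathcal D=\{\|\delta\|_2\le1\}$ and $\|X\|_2\le\kappa$.
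- **Simplex:** $\mathcal D=\Delta_d$ and $\|X\|_\infty\le\kappa$.

**Oracle.** A *call* at $\delta\in\mathcal D$ returns $\mathcal R_{\mathcal F}(\delta)$ and a maximizer $\rho\in\mathcal F$, with ties broken by the oracle. This is the inner loop of Nguyen et al., solved exactly. When the gap is finite a maximizer exists, because $X$ is bounded, KL sublevel sets are weakly compact, and $\mathcal F$ is weakly closed. The vector $g=\mathbb E_\rho[X]$ is a subgradient of $\mathcal R_{\mathcal F}$ at $\delta$.

A *$k$-call method* makes at most $k$ adaptive calls and outputs $\hat\delta\in\mathcal D$. Its *error* is $\mathcal R_{\mathcal F}(\hat\delta)-\mathcal R_{\mathcal F}(\delta_{\rm VB})$. We count calls only.

For comparison, $\nabla^2\mathcal R$ is a covariance matrix of $X$. On the ball it is at most $\kappa^2I$, so $k$ gradients of $\mathcal R$ suffice to minimize $\mathcal R$ to within $O(\kappa^2/k^2)$ (Nesterov, 2018).

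## 3 Mean-Field Optimization as an Intersection Problem

### 3.1 Main Result

**Theorem 1 (Lower bound).** *Let $\gamma>0$, $0<\kappa\le1$, $k\ge1$ and $d\ge32k$. For both the ball and the simplex, there is a finite family of posteriors, each with an oracle, that has the following properties.*

1. *The posteriors are finitely supported, have gap at most $\gamma$, and share the same predictive law $P$.*
2. *Every randomized $k$-call method has, on one of them, expected error at least*
$$
c\,\min\{1,\gamma^2\}\,\kappa\,r_k(\gamma),\qquad c=6\cdot10^{-6}.
$$

The classical hard objective is a maximum of about $k$ affine functions with hidden signs. It can be realized by $k$ regimes with disjoint supports, since a product measure must then select one regime. However, the gap of that posterior is about $\log k$. To keep the gap small, we need many competing product measures that overlap heavily, and no other product measure may do better than they do. An intersection constraint between the return and the parameter achieves this.

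### 3.2 The Hard Posteriors

**Constants.** Set
$$
\eta=\frac{\min\{1,\gamma\}}{100},\qquad b=\frac1{10\eta}\ge10,\qquad q=\frac12-\eta .
$$
Let $N$ be the power of two in $[4(k+1),8(k+1))$. Let $J$ be the largest power of two not exceeding $\min\{N,\max\{1,e^\gamma/2\}\}$, and put $m=N/J$. Then $N\le16k$ and $J\ge\min\{N,e^\gamma/4\}$. Also, either $J=1$ or $\log J\le\gamma-\log2$. Hence
$$
\frac{\sqrt J}{N}\ge\frac{r_k(\gamma)}{32},\qquad \log J+21\eta<\gamma. \tag{1}
$$

**Returns.** Draw the following independently:

- a regime $j$, uniform on $[J]$;
- a vector $z$, uniform on $\{\pm1\}^m$;
- a size $\omega$, equal to $1/2$ with probability $b/(b+1)$ and to $1$ otherwise.

Set $X=\omega E_jz$, where
$$
E_jz=\frac{\eta\kappa}{\sqrt m}\,e_j\otimes z\quad\text{(ball)},\qquad
E_jz=\eta\kappa\,(h_j\otimes z,\,-h_j\otimes z)\quad\text{(simplex)}.
$$
Here $e_1,\dots,e_J$ is the standard basis, and $h_1,\dots,h_J\in\{\pm1\}^J$ are the orthogonal columns of a Hadamard matrix. Any remaining assets have return zero. The required bound on $X$ holds, and $X$ determines $(j,\omega,z)$. This defines $P$.

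For a decision $\delta$, put $u_j=E_j^\top\delta\in\mathbb R^m$ and $u=(u_1,\dots,u_J)\in\mathbb R^N$. Then $\delta^\top X=\omega\,u_j^\top z$. In both cases,
$$
\|u_j\|_2\le\eta\ \text{ for all }\delta\in\mathcal D,\qquad
\text{every }u\text{ with }\|u\|_2\le\frac{\eta\kappa}{\sqrt m}\text{ comes from some }\delta\in\mathcal D. \tag{2}
$$
For the ball this is immediate. For the simplex, let $v\in\mathbb R^N$ be the difference of the first two blocks of $N$ weights. It ranges over the unit $\ell_1$ ball, which contains the Euclidean ball of radius $N^{-1/2}$. The map $v\mapsto u$ is $\eta\kappa\sqrt J$ times an orthogonal map, and $\|u_j\|_1\le\eta\kappa\|v\|_1$. This gives (2).

**Parameter.** Fix hidden signs $s=(s_{ji})\in\{\pm1\}^{J\times m}$. Independently of $X$, let $T$ be a symbol $*$ with probability $b/(b+1)$, and otherwise a subset of $[m]$ drawn from $\mu_q$. Let $S=\{i:z_i=s_{ji}\}$. We say that a *conflict* occurs if
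$$
\omega=1,\qquad T\ne*,\qquad S\cap T=\emptyset .
$$
Set $\theta=(j,T)$ when there is no conflict, and $\theta=X$ when there is one. Let $\pi^s$ be the law of $(X,\theta)$, with a single parameter block ($K=1$). Its predictive law is $P$ for every $s$.

Write $Z(v)=\prod_{i}\cosh v_i$ and $\psi(t)=(1+\tanh t)/2$. For $\sigma=\pm1$, define
$$
\varphi_{ji\sigma}(u)=\log\Big(bZ(u_j/2)+Z(u_j)\,\psi(\sigma u_{ji})\Big)+\log\frac{b+q}{J(b+1)^2}.
$$

**Proposition 1 (Objective function).** *Under $\pi_n=\pi^s$, for every $\delta\in\mathcal D$,*
$$
\mathcal R_{\mathcal F}(\delta)=\max_{j\in[J],\,i\in[m]}\varphi_{j\,i\,s_{ji}}(u).
$$
*Moreover, there are measures $\rho^{ji\sigma}(\delta)\in\mathcal F$, defined without reference to $s$, such that $L(\delta,\rho^{ji\sigma}(\delta))=\varphi_{ji\sigma}(u)$ whenever $\sigma=s_{ji}$.*

The proof is in Appendix B. A competitive product measure must avoid all conflicts, so its two supports define cross-intersecting families. An Erdős–Ko–Rado inequality then shows that the best choice is to require a single index $i$ to lie in both $S$ and $T$.

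*Proof of Theorem 1.* **The gap.** We have $1\le Z(v)\le e^{\|v\|_2^2/2}$. By (2), $\mathcal R\le\eta^2/2$ on $\mathcal D$. By Proposition 1,
$$
\mathcal R_{\mathcal F}\ge\log\frac{b^2}{J(b+1)^2}\ge-\log J-\frac2b .
$$
So $\Gamma\le\log J+21\eta<\gamma$ by (1).

**The optimal value.** Let $\varphi_0$ be the common value of all the $\varphi_{ji\sigma}$ at $u=0$. Since $Z\ge1$ and $\psi(|t|)\ge1/2$,
$$
\max_{\sigma=\pm1}\varphi_{ji\sigma}(u)\ge\varphi_0\qquad\text{for all }j,i,u. \tag{3}
$$
Put $\xi=\eta\kappa/\sqrt{mN}=\eta\kappa\sqrt J/N$. By (2), some decision has $u=-\xi s$. At this decision, for every $(j,i)$,
$$
\varphi_{j\,i\,s_{ji}}(u)-\varphi_0\le\frac{m\xi^2}2+\log\frac{b+\psi(-\xi)}{b+1/2}\le\frac{m\xi^2}2-\frac{\tanh\xi}{2b+1}.
$$
Now $m\xi\le\eta$, $\tanh\xi\ge0.99\,\xi$ and $2b+1\le0.21/\eta$. Therefore
$$
\mathcal R_{\mathcal F}(\delta_{\rm VB})\le\varphi_0-4\eta\xi. \tag{4}
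$$

**The oracle.** Given $\delta$, list the $2N$ triples $(j,i,\sigma)$ in decreasing order of $\varphi_{ji\sigma}(u)$, breaking ties in a fixed way. Scan the list, inspecting $s_{ji}$ at each triple, and stop at the first triple with $\sigma=s_{ji}$. Return $\varphi_{ji\sigma}(u)$ and $\rho^{ji\sigma}(\delta)$. By Proposition 1 this answer is valid. It depends on $s$ only through the inspected signs.

**Counting the inspected signs.** Draw $s$ uniformly and condition on the internal randomness of the method. Run one additional scan at the output $\hat\delta$.

A sign inspected for the first time is uniform given all earlier inspections, so it ends the current scan with probability $1/2$. Each scan thus inspects at most two new signs on average, and the expected total is at most $2(k+1)\le N/2$. By Markov's inequality, with probability at least $1/2$ some sign $s_{ji}$ is never inspected.

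On that event, the last scan stops before reaching either triple $(j,i,\pm1)$. By (3), $\mathcal R_{\mathcal F}(\hat\delta)\ge\varphi_0$. By (4) and (1), the error averaged over $s$ is at least
$$
2\eta\xi=2\eta^2\kappa\frac{\sqrt J}N\ge\frac{\min\{1,\gamma^2\}}{16\cdot10^4}\,\kappa\,r_k(\gamma).
$$
Some $s$ attains at least this average. ∎

In these examples the Bayes decision needs no call at all. The law $P$ is symmetric, so $\mathcal R$ is minimized by $\delta=0$ on the ball and by equal weights on the simplex. All of the difficulty is created by the relaxation.

**Remark 1 (Positive likelihoods and i.i.d. data).** The zeros of $\pi^s$ can be removed if the oracle is allowed any fixed positive tolerance in its value and in the optimality of its measure. Replace $\pi^s$ by $(1-\zeta)\pi^s+\zeta P\otimes U$, where $U$ is uniform on the finite parameter space, and let $L^\zeta$ be the new payoff. The predictive law is unchanged.

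As $\zeta\downarrow0$, the continuous functions $L^\zeta-\log(1-\zeta)$ decrease to $L$. Their maxima over the compact set $\mathcal F$ therefore converge, uniformly in $\delta$ by Dini's theorem. For small $\zeta$, the gap is still below $\gamma$, the answers above are within the tolerance, and the lower bound holds with $c/2$.

A positive joint law $\pi$ is also the posterior of an i.i.d. model, for any $n$ and any data $x_1,\dots,x_n$ in the support of $P$. Take the likelihood $\pi(x\mid\theta)$ and a prior proportional to $\pi(\theta)/\prod_t\pi(x_t\mid\theta)$.

## 4 A Cutting-Plane Method for the Variational Decision

### 4.1 Gradient Descent

A single asset suffices to defeat constant-step gradient descent.

**Proposition 2.** *Let $\mathcal D=[-1,1]$ and $\kappa>0$. Run projected gradient descent from $0$ with any constant step $\alpha>0$. Among posteriors with $|X|\le\kappa$ and gap at most $\log2$:*

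1. *there is one on which the errors of all iterates are bounded away from zero;*
2. *for each $k$, there is one on which each of the first $k$ iterates has error at least $\kappa/(4\sqrt k)$.*

*Proof.* Let $a=\min\{\alpha\kappa,1\}/2$. Take $\theta\in\{\pm1\}$ with weights proportional to $e^{-\theta\kappa a}$, and let $X=\kappa\theta$. The only product measures with finite KL are the two point masses. Up to the same additive constant,
$$
\mathcal R_{\mathcal F}(\delta)=\kappa|\delta-a|,\qquad \mathcal R(\delta)=\log\big(2\cosh(\kappa(\delta-a))\big).
$$
So the gap is at most $\log2$. The iterates alternate between $2a$ and points at most $0$, and their error is at least $\kappa a$. This proves the first claim, and the second when $\alpha\kappa\ge k^{-1/2}$.

Otherwise take $X=-\beta$ deterministic, with $\beta=\min\{\kappa,1/(2k\alpha)\}\ge\kappa/(2\sqrt k)$. The first $k$ iterates are at most $1/2$, so their error is at least $\beta/2$. ∎

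### 4.2 What a Bounded Gap Implies

A bounded gap does not give smoothness, but it restricts the directions in which the subgradient can jump. Let $\Sigma=\mathbb E_P[XX^\top]$, and let $P_\delta\propto e^{\delta^\top x}P$.

**Lemma 1.** *Let $\rho=\rho_x\otimes\rho_\theta\in\mathcal F$ maximize $L(\delta,\cdot)$, and suppose $\Gamma(\delta)\le\gamma$. Then $\rho_x\le e^{\gamma}P_\delta$, and $g=\mathbb E_\rho[X]$ satisfies*
$$
gg^\top\preceq e^{\gamma+2\kappa}\,\Sigma .
$$

The first assertion follows from the usual coordinate-ascent formula, and a pointwise bound of this kind appears in Lee (2022).

*Proof.* Let $\ell(x)=\mathrm{KL}(\rho_\theta,\pi_n(\mathrm d\theta\mid x))\ge0$ and $c_0=\int e^{-\ell}\,\mathrm dP_\delta$. Finiteness of the gap gives $c_0>0$. Put $\nu^*=e^{-\ell}P_\delta/c_0$. Tilting does not change the law of $\theta$ given $X$, so for every law $\nu$ of $X$,
$$
\mathrm{KL}(\nu\otimes\rho_\theta,\tilde\pi_\delta)=\mathrm{KL}(\nu,P_\delta)+\int\ell\,\mathrm d\nu=\mathrm{KL}(\nu,\nu^*)-\log c_0 .
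$$
Each $\nu\otimes\rho_\theta$ lies in $\mathcal F$. Optimality therefore gives $\rho_x=\nu^*$ and $c_0=e^{-\Gamma(\delta)}$. Since $\ell\ge0$, we get $\rho_x\le e^\gamma P_\delta\le e^{\gamma+2\kappa}P$. Finally, $gg^\top\preceq\mathbb E_\rho[XX^\top]$. ∎

### 4.3 The Algorithm

We exploit Lemma 1 with a weighted center-of-gravity method. It takes as input a positive log-concave probability density $\Pi$ on $\mathbb R^d$ with finite Laplace transform.

**Algorithm 1.** Set $C_0=\mathbb R^d$. For $t=1,\dots,k$, as long as $C_{t-1}$ meets $\mathcal D$:

1. Let $w_t$ maximize
$$
\Psi_{t-1}(w)=\min_{\delta\in\mathcal D}w^\top\delta-\log\int_{C_{t-1}}e^{w^\top z}\,\Pi(z)\,\mathrm dz .
$$
2. Let $\delta_t$ be the mean of the density $\nu_t\propto e^{w_t^\top z}\,\Pi(z)\,\mathbf 1_{C_{t-1}}(z)$.
3. Call the oracle at $\delta_t$ to obtain the subgradient $g_t$.
4. Set $C_t=C_{t-1}\cap\{z:g_t^\top(z-\delta_t)<0\}$.

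Return the queried point with the smallest value of $\mathcal R_{\mathcal F}$.

The algorithm is well defined. The open set $C_{t-1}$ contains a ball around a point of $\mathcal D$, so the concave function $\Psi_{t-1}$ tends to $-\infty$ at infinity and $w_t$ exists. The gradient of the log-integral at $w_t$ is $\delta_t$. By optimality, $\delta_t$ is a supergradient of $w\mapsto\min_{\delta\in\mathcal D}w^\top\delta$, and all such supergradients lie in $\mathcal D$.

## 5 Theoretical Guarantees

**Theorem 2 (Upper bound).** *Consider any posterior with gap at most $\gamma$, any number $K$ of parameter blocks, and any oracle.*

1. *On the ball, Algorithm 1 with $\Pi=\mathcal N(0,\frac5{2k}I)$ has error at most*
$$
5\kappa\min\Big\{\frac1{\sqrt k},\ \frac{e^{\kappa+\gamma/2}}k\Big\}.
$$
*It needs no knowledge of $\gamma$, $\kappa$ or $\Sigma$.*

2. *Let $\mathcal D$ be any compact convex set with more than one point, and suppose a positive definite matrix $M\succeq\Sigma$ is given. Let $W=\mathbb E\max_{\delta\in\mathcal D}\delta^\top G$, where $G\sim\mathcal N(0,M)$, and let $\tau=5W/(2k)$. Algorithm 1 with*
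$$
\Pi(z)\propto\exp\Big(-\frac1{2\tau^2}\min_{\delta\in\mathcal D}(z-\delta)^\top M(z-\delta)\Big)
$$
*has error at most $5e^{\kappa+\gamma/2}\,W/k$.*

The proof is in Appendix C. The quantity $W$ is the expected gain of the best portfolio in hindsight in a centered Gaussian market with covariance $M$.

On the simplex, take $M=\Sigma+\kappa^2I$. Its diagonal entries are at most $2\kappa^2$, so $W\le2\kappa\sqrt{\log d}$. When $e^\gamma\ge k$, we can instead use entropic mirror descent, whose error is at most $\kappa\sqrt{2\log d/k}$ because $\|g\|_\infty\le\kappa$ (Beck and Teboulle, 2003). Combining these bounds with Theorem 1 gives the following.

**Corollary 1 (Optimal rate).** *Let $\gamma>0$, $0<\kappa\le1$ and $d\ge32k$. Let $\mathcal E$ be the infimum, over $k$-call methods, of the worst expected error over posteriors with gap at most $\gamma$ and their oracles. On the simplex, the method is also given $\Sigma$. Then*
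$$
c\min\{1,\gamma^2\}\,\kappa\,r_k(\gamma)\ \le\ \mathcal E\ \le\
\begin{cases}14\,\kappa\,r_k(\gamma)&\text{on the ball},\\[2pt] 28\sqrt{\log d}\;\kappa\,r_k(\gamma)&\text{on the simplex}.\end{cases}
$$

In particular, on a ball of sufficiently large dimension, with $\gamma\ge1$ and $\varepsilon/\kappa$ small, reaching error $\varepsilon$ takes $\Theta(\min\{\kappa^2/\varepsilon^2,\ e^{\gamma/2}\kappa/\varepsilon\})$ calls.

## 6 Conclusion

For bounded returns, the variational gap determines how hard the relaxed portfolio problem is to solve. Any positive gap rules out black-box acceleration in high dimension. Any bounded gap still permits the rate $1/k$. On the ball, a gap of $\log k$ makes the problem as hard as general Lipschitz convex minimization.

**What is not settled.** Our bounds do not match in their dependence on $\gamma$ as $\gamma\to0$, or on $\kappa$ when $\kappa$ is large. On the simplex they differ by $\sqrt{\log d}$. Algorithm 1 requires log-concave integration, and we make no claim about its running time.

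**Specific models.** Theorem 1 is a worst-case statement about methods that access the joint posterior through the mean-field step. It leaves room for faster methods in particular models. The three Gaussian models of Nguyen et al. (2024) have unbounded returns and are not covered here.

## A Relation to Earlier Work

**Lower bounds.** Hiding signs in a maximum is a classical device (Nemirovski and Yudin, 1983; Braun et al., 2017). Those lower bounds do not transfer to our class: by Theorem 2, their $1/\sqrt k$ rate is false at bounded gap. The new step is Proposition 1, which realizes a hard maximum at an arbitrarily small gap. Park et al. (2026) study acceleration and its limits for Gaussian variational inference itself. We treat the variational problem as solved and count the steps on the decision.

**Intersecting families.** The inequality $\mu_p(\mathcal A)\mu_q(\mathcal B)\le pq$, for cross-intersecting families and $p,q\le1/2$, is a known measure version of the Erdős–Ko–Rado theorem (Suda et al., 2015, extending work of Tokushige). Used directly, it leads to a gap of about $\log4$ or more. Lemma 3 adds the offsets that let the gap tend to zero. Its first step follows Ellis et al. (2016, Lemma 2.9).

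**Upper bounds.** Rates faster than $1/\sqrt k$ are known for nonsmooth problems with additional geometry. Bullins et al. (2026) obtain $\tilde O(1/k)$ for Euclidean-Lipschitz functions on the $\ell_1$ ball; see also Martínez-Rubio and Guzmán (2026). Applied directly to our simplex, where $\|g\|_2\le\kappa\sqrt d$, this gives $\tilde O(\kappa\sqrt d/k)$, which is no gain when $d\ge k$. Gladin (2026) gives a cutting-plane method that adapts to low-dimensional structure in the observed subgradients.

Our contribution on this side is that the variational gap supplies such geometry. Algorithm 1 is a variant of the method of Levin (1965) and Newman (1965). The log-determinant in its analysis resembles the one used by Cesa-Bianchi et al. (2005).

## B Proofs of Section 3

### B.1 Auxiliary Lemmas

A family of sets is *increasing* if it is closed under taking supersets.

**Lemma 2** (Grimmett, 1999, Theorem 2.38; Ellis et al., 2016, Lemma 2.6). *If $\mathcal A\subseteq2^{[m]}$ is increasing and $0<p\le p'<1$, then $\mu_{p'}(\mathcal A)\ge\mu_p(\mathcal A)^{\log p'/\log p}$.*

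**Lemma 3 (Erdős–Ko–Rado inequality with offsets).** *Let $p,q>0$ with $p+q\le1$, let $a,b\ge0$, and put $h(t)=t\log(1/t)$. Suppose that*
$$
(1-q)a\le p(b+q),\qquad (1-p)b\le q(a+p), \tag{5}
$$
$$
\frac{h(1-q)}{h(p)}\le\frac{b+q}{a+p}\le\frac{h(q)}{h(1-p)}. \tag{6}
$$
*Then all cross-intersecting families $\mathcal A,\mathcal B\subseteq2^{[m]}$ satisfy*
$$
\big(a+\mu_p(\mathcal A)\big)\big(b+\mu_q(\mathcal B)\big)\le(a+p)(b+q).
$$

*Proof.* Adding supersets preserves cross-intersection, so we may assume that both families are increasing. Put $\alpha=\mu_p(\mathcal A)$, $\beta=\mu_q(\mathcal B)$ and $r=\log p/\log(1-q)\ge1$.

The complement of a member of $\mathcal A$ is not in $\mathcal B$. With Lemma 2, this gives
$$
\beta\le1-\mu_{1-q}(\mathcal A)\le1-\alpha^{1/r}.
$$
In particular, $\alpha>p$ implies $\beta<q$. The hypotheses are symmetric under exchanging $(a,p)$ with $(b,q)$, so we may assume $\alpha\le p$.

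Write $\alpha=pv^r$ with $v\in[0,1]$. Then $\beta\le q+(1-q)(1-v)$, and so
$$
(a+p)(b+q)-(a+\alpha)(b+\beta)\ge p(b+q)(1-v^r)-(1-q)(1-v)(a+pv^r).
$$
For $v>0$ we have $v^{1-r}\ge1+(r-1)\log(1/v)\ge1+(r-1)(1-v)$. Multiplying by $v^r$ and rearranging gives
$$
1-v^r\ge(1-v)\big(1+(r-1)v^r\big),
$$
which also holds at $v=0$. The difference is therefore at least $(1-v)F(v^r)$, where
$$
F(y)=p(b+q)\big(1+(r-1)y\big)-(1-q)(a+py).
$$
The first inequality of (5) says $F(0)\ge0$, and the first inequality of (6) says $F(1)\ge0$. Since $F$ is affine, it is nonnegative on $[0,1]$. ∎

**Lemma 4.** *Let $0<\eta\le1/100$, $b=1/(10\eta)$ and $q=1/2-\eta$. The hypotheses of Lemma 3 hold whenever $|p-1/2|\le\eta/2$ and $b-\eta\le a\le b$.*

*Proof.* We have $\eta/2\le1-p-q\le3\eta/2$. Both inequalities in (5) follow from
$$
(1-p-q)b\le0.15\le q(p-\eta).
$$
The numbers $p,q,1-p,1-q$ lie in $[0.49,0.51]$. On this interval,
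$$
(\log h)'(t)=\frac1t\Big(1-\frac1{\log(1/t)}\Big)\le-\frac34 .
$$
So the left side of (6) is at most $e^{-3\eta/8}$, and the right side is at least $e^{3\eta/8}$.

Both $b+q$ and $a+p$ are at least $b$, and they differ by at most $5\eta/2$. Hence
$$
\Big|\log\frac{b+q}{a+p}\Big|\le\frac{5\eta}{2b}=25\eta^2\le\frac\eta4 ,
$$
which proves (6). ∎

### B.2 Proof of Proposition 1

Fix $\delta\in\mathcal D$. For each regime $j$, put
$$
a_j=b\,\frac{Z(u_j/2)}{Z(u_j)},\qquad p_{ji}=\psi(s_{ji}u_{ji}),\qquad p_j=\max_ip_{ji}.
$$
By (2), $|p_j-1/2|\le\eta/2$ and $b\ge a_j\ge b(1-\eta^2/2)\ge b-\eta$. So Lemma 4 applies to $(a_j,p_j)$. In this notation,
$$
\Phi_j:=\max_i\varphi_{j\,i\,s_{ji}}(u)=\log\frac{Z(u_j)(a_j+p_j)(b+q)}{J(b+1)^2}.
$$

Let $\rho=\rho_x\otimes\rho_\theta$ have finite divergence from $\pi^s$, and let $A$ and $C$ be the supports of its factors. Then $A\times C$ lies in the support of $\pi^s$. We show that $L(\delta,\rho)\le\Phi_j$ for some $j$.

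**Case 1: $C$ contains a conflict value $\theta=x$.** Then $A=\{x\}$, and $x=E_jz$ for some $j,z$. Since $\mathrm{KL}(\rho,\pi^s)\ge\mathrm{KL}(\rho_x,P)=-\log P(x)$,
$$
L(\delta,\rho)\le\log\frac{2^{-m}e^{u_j^\top z}}{J(b+1)}\le\log\frac{Z(u_j)}{J(b+1)}\le\Phi_j .
$$
The last step uses $(a_j+p_j)(b+q)\ge b^2\ge b+1$.

**Case 2: $C$ contains only values of the form $(j,T)$.** All elements of $A$ and $C$ then belong to one regime $j$, and no pair in $A\times C$ is in conflict. Identify $(j,T)$ with $T$, and let $Q$ be the law of $T$. On $A\times C$ we have $\pi^s=P\otimes Q$. The Donsker–Varadhan formula on this rectangle gives
$$
L(\delta,\rho)\le\log\Big(Q(C)\sum_{x\in A}e^{\delta^\top x}P(x)\Big). \tag{7}
$$
Equality holds when $\rho_x\propto e^{\delta^\top x}P$ on $A$ and $\rho_\theta\propto Q$ on $C$.

Let $\mathcal A$ be the increasing family generated by the sets $S$ of those $x\in A$ that have $\omega=1$. Let $\mathcal B=C\setminus\{*\}$. Since there are no conflicts, these families are cross-intersecting.

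Under the tilt $e^{u_j^\top z}$, the events $\{i\in S\}$ are independent, with probabilities $p_{ji}\le p_j$. As $\mathcal A$ is increasing, its tilted probability is at most $\mu_{p_j}(\mathcal A)$. The returns with $\omega=1/2$ contribute at most $bZ(u_j/2)/(J(b+1))$ to the sum in (7). Therefore
$$
\sum_{x\in A}e^{\delta^\top x}P(x)\le\frac{Z(u_j)\big(a_j+\mu_{p_j}(\mathcal A)\big)}{J(b+1)},\qquad
Q(C)\le\frac{b+\mu_q(\mathcal B)}{b+1}.
$$
Lemma 3 now gives $L(\delta,\rho)\le\Phi_j$.

**Attainment.** For a triple $(j,i,\sigma)$, take
$$
A=\{\omega E_jz:\ \omega=1/2\text{ or }z_i=\sigma\},\qquad C=\{(j,T):\ T=*\text{ or }i\in T\}.
$$
Let $\rho^{ji\sigma}(\delta)$ have factors proportional to $e^{\delta^\top x}P$ on $A$ and to $Q$ on $C$. This definition does not involve $s$. If $\sigma=s_{ji}$, the rectangle contains no conflict, so (7) holds with equality. Its right side is $\varphi_{ji\sigma}(u)$. ∎

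## C Proofs of Section 5

### C.1 Auxiliary Lemmas

We use three published inequalities.

- **Grünbaum's inequality** (log-concave form in Lovász and Vempala, 2007). Under a log-concave density, every closed half-space containing the mean has mass at least $1/e$.
- **Šidák's inequality** (Šidák, 1967). A centered Gaussian vector $(G_t)$ satisfies $\mathbb P(|G_t|<\varepsilon\ \forall t)\ge\prod_t\mathbb P(|G_t|<\varepsilon)$.
- **The McMullen–Vitale inequality** (McMullen, 1991; Vitale, 1996). A bounded centered Gaussian process $(G_\delta)$ satisfies $\mathbb E\exp\sup_\delta\big(G_\delta-\tfrac12\mathrm{Var}\,G_\delta\big)\le\exp\mathbb E\sup_\delta G_\delta$.

**Lemma 5.** *Suppose that Algorithm 1 has error $\varepsilon>0$. Then it makes all $k$ calls. Let $f$ be a centered Gaussian density under which each $g_t^\top v$ has variance at most $\varepsilon^2/4$. If, for some $A\in\mathbb R$ and $a\in\mathbb R^d$,*
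$$
\Pi(\delta_{\rm VB}+v)\ge e^{-A+a^\top v}f(v)\qquad\text{for all }v,
$$
*then $A\ge0.41\,k$.*

*Proof.* At every call,
$$
g_t^\top(\delta_t-\delta_{\rm VB})\ge\mathcal R_{\mathcal F}(\delta_t)-\mathcal R_{\mathcal F}(\delta_{\rm VB})\ge\varepsilon .
$$
So $\delta_{\rm VB}$ lies in every $C_t$, and the algorithm does not stop early. Moreover $\delta_{\rm VB}+V\subseteq C_k$, where $V=\{v:|g_t^\top v|<\varepsilon\ \forall t\le k\}$.

The density $\nu_t$ is log-concave with mean $\delta_t$, so Grünbaum's inequality gives $\nu_t(C_t)\le1-1/e$. Hence
$$
\Psi_t(w_t)=\Psi_{t-1}(w_t)-\log\nu_t(C_t)\ge\max\Psi_{t-1}+0.458 .
$$
Since $\Psi_0(0)=0$, induction gives $\Psi_k(w_k)\ge0.458\,k$.

On the other hand, $\min_{\delta\in\mathcal D}w^\top\delta\le w^\top\delta_{\rm VB}$. So for every $w$,
$$
\Psi_k(w)\le-\log\int_Ve^{w^\top v}\,\Pi(\delta_{\rm VB}+v)\,\mathrm dv\le A-\log\int_Ve^{(w+a)^\top v}f(v)\,\mathrm dv .
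$$
Both $V$ and $f$ are symmetric, so the last integral is at least $\int_Vf$. By Šidák's inequality,
$$
\int_Vf\ge\mathbb P\big(|\mathcal N(0,1)|<2\big)^k\ge e^{-0.047k}.
$$
Thus $0.458\,k\le A+0.047\,k$. ∎

### C.2 Proof of Theorem 2

Let $\varepsilon$ be the error. We may assume $\varepsilon>0$.

**Part 1.** Let $H$ be any matrix with $g_tg_t^\top\preceq H$ for all $t$. It is used only in the analysis and may depend on the run. Put $\alpha=5/(2k)$, and let $f$ be the centered Gaussian density with precision matrix $\alpha^{-1}I+4H/\varepsilon^2$. This matrix dominates $4g_tg_t^\top/\varepsilon^2$, so $g_t^\top v$ has variance at most $\varepsilon^2/4$ under $f$.

Since $\|\delta_{\rm VB}\|_2\le1$,
$$
\Pi(\delta_{\rm VB}+v)\ge e^{-1/(2\alpha)-\delta_{\rm VB}^\top v/\alpha}\,\Pi(v),\qquad
\Pi(v)\ge\det\Big(I+\frac{4\alpha H}{\varepsilon^2}\Big)^{-1/2}f(v).
$$
Lemma 5 and the bound $\log\det(I+B)\le\operatorname{tr}B$ for $B\succeq0$ give
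$$
0.41\,k\le\frac1{2\alpha}+\frac{2\alpha\operatorname{tr}H}{\varepsilon^2}=0.2\,k+\frac{5\operatorname{tr}H}{k\varepsilon^2}.
$$
Hence $\varepsilon\le5\sqrt{\operatorname{tr}H}/k$.

The choice $H=\sum_tg_tg_t^\top$ has trace at most $k\kappa^2$, which gives $\varepsilon\le5\kappa/\sqrt k$. By Lemma 1 we may also take $H=e^{\gamma+2\kappa}\Sigma$. Since $\operatorname{tr}\Sigma\le\kappa^2$, this gives $\varepsilon\le5\kappa e^{\kappa+\gamma/2}/k$.

**Part 2.** The squared distance to a convex set is convex, so $\Pi$ is log-concave. It has Gaussian tails because $\mathcal D$ is compact. Let $f$ be the density of $\mathcal N(0,\tau^2M^{-1})$. Then $\Pi(z)=\Omega^{-1}\max_{\delta\in\mathcal D}f(z-\delta)$, and the McMullen–Vitale inequality bounds the normalizing constant:
$$
\Omega=\mathbb E\exp\max_{\delta\in\mathcal D}\Big(\frac{\delta^\top G}\tau-\frac{\delta^\top M\delta}{2\tau^2}\Big)\le e^{W/\tau}=e^{0.4k}.
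$$
In particular, $\Pi(\delta_{\rm VB}+v)\ge e^{-0.4k}f(v)$.

By Lemma 1, the variance of $g_t^\top v$ under $f$ is $\tau^2g_t^\top M^{-1}g_t\le\tau^2e^{\gamma+2\kappa}$. If $\varepsilon\ge2\tau e^{\kappa+\gamma/2}$, Lemma 5 would apply with $A=0.4\,k$, which is impossible. Therefore
$$
\varepsilon<2\tau e^{\kappa+\gamma/2}=\frac{5e^{\kappa+\gamma/2}\,W}k. \qquad∎
$$
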